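# A SHORT CONVERGENCE PROOF FOR HYBRID EXTRAGRADIENT METHODS FOR SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Wong and Yao proved that a regularized Mann type extragradient algorithm converges in norm to the minimum-norm solution of a consistent split feasibility problem in real Hilbert spaces, under six conditions on its parameters. We give a short proof which measures the iterates against the solution itself and makes no use of the Tikhonov path. It requires only that the regularization parameters tend to zero, that the step sizes are eventually at most half the reciprocal of a Lipschitz bound for the gradient, and that one series diverges. The same computation also yields their weak convergence theorem for a strict pseudocontraction with a fixed point in the solution set.

*2020 Mathematics Subject Classification.* 47J25, 47H09, 65K05, 90C25.

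*Key words and phrases.* Split feasibility problem, extragradient method, Tikhonov regularization, minimum-norm solution, strict pseudocontraction.

## 1. Introduction

Let $A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be nonempty, closed and convex. The split feasibility problem (SFP) asks for a point of
$$\Gamma=\{x\in C: Ax\in Q\}.$$
We always assume that $\Gamma\neq\emptyset$. Being closed and convex, $\Gamma$ then has a unique element $x_{\min}$ of least norm.

The problem goes back to Censor and Elfving [8], and Byrne's CQ algorithm [4] is the standard method for it. To obtain norm convergence in infinite dimensions, Xu [15] added a vanishing Tikhonov term to that algorithm; see also [16]. Ceng, Ansari and Yao [6] combined this with Mann averaging and the extragradient step of Korpelevich [11]. Ceng, Wong and Yao [7, Theorem 3.3] then treated the case where $C$ is the common fixed point set of finitely many nonexpansive mappings, which enter the iteration cyclically.

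The proof in [7] follows the minimizers of the regularized problems. It needs their norm convergence to $x_{\min}$, a contraction estimate, a bound on the distance between consecutive minimizers, and a lemma on recursive inequalities. Most of the restrictions on the parameters serve to let the iterates keep up with this moving target.

In continuous time a moving target is known to be unnecessary. Cominetti, Peypouquet and Sorin [10] showed that the Tikhonov-regularized subgradient flow of a closed proper convex function with minimizers converges strongly to the least-norm minimizer, provided the parameter vanishes and is not integrable. We borrow their idea of estimating the squared distance to that minimizer directly. Discrete results of the same kind, for proximal and projected gradient methods in finite dimensions, appear in [5, 12, 14].

In this paper we carry the idea over to the algorithm of [7]. The point is that its predictor and its corrector satisfy one and the same estimate, so the Mann average is handled by convexity alone. This gives Theorem 3.3, which contains [7, Theorem 3.3] in full (Corollary 3.4). In Theorem 3.6 we reuse the basic computation to prove the other theorem of [7], on weak convergence. Remarks 3.7 compare the arguments with earlier ones.

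## 2. Preliminaries

We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, and $P_D$ for the metric projection onto a nonempty closed convex set $D$. The following textbook facts are the only results we quote.

**Proposition 2.1** (see [1]). *In a real Hilbert space, the following hold.*

(i) *$\langle x-P_Dx,\,P_Dx-y\rangle\ge0$ for every $x$ and every $y\in D$. Both $P_D$ and $I-P_D$ are nonexpansive, that is, $1$-Lipschitz.*

(ii) *A decreasing sequence of nonempty bounded closed convex sets has a common point.*

(iii) *Bounded sequences have weakly convergent subsequences, closed convex sets are weakly closed, and continuous convex functions are weakly lower semicontinuous.*

(iv) *The fixed point set $\operatorname{Fix}(S)$ of a nonexpansive self-mapping $S$ of a closed convex set is closed and convex.*

Put
$$L=\|A\|^2,\qquad d(x)=\operatorname{dist}(Ax,Q).$$
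The function $d$ is continuous and convex, and $\Gamma=\{x\in C:d(x)=0\}$. For $\alpha\ge0$, the gradient of $f_\alpha=\frac12d^2+\frac\alpha2\|\cdot\|^2$ is
$$\nabla f_\alpha=A^*(I-P_Q)A+\alpha I.$$
We use only this formula, which may be taken as a definition. By Proposition 2.1(i), $\nabla f_\alpha$ is $(L+\alpha)$-Lipschitz.

The next notion is needed only in Theorem 3.6.

**Definition 2.2.** Let $0\le k<1$, let $S:C\to C$, and put $B=I-S$. We call $S$ *$k$-strictly pseudocontractive* if $\|Sx-Sy\|^2\le\|x-y\|^2+k\|Bx-By\|^2$ for all $x,y\in C$. Expanding the left side turns this into
$$2\langle Bx-By,x-y\rangle\ge(1-k)\|Bx-By\|^2,\quad\forall x,y\in C.\tag{2.1}$$

## 3. Convergence of the hybrid extragradient methods

We begin with a projected step from a point $u$, with the gradient evaluated at a possibly different point $v$.

**Lemma 3.1.** *Let $p\in\Gamma$, $u,v\in\mathcal H_1$ and $t,\alpha\ge0$, and put $w=P_C(u-t\nabla f_\alpha(v))$. Then*
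$$\begin{aligned}\|w-p\|^2+t\alpha\|v-p\|^2\le{}&\|u-p\|^2-\|u-w\|^2+t(L+\alpha)\|v-w\|^2\\&+t\big(\alpha\|p\|^2-\alpha\|w\|^2-d(w)^2\big).\end{aligned}$$

*Proof.* Let $q=P_QAv$. Since $p\in C$ and $Ap\in Q$, Proposition 2.1(i), applied first to $P_C$ and then to $P_Q$, gives
$$\begin{aligned}\|u-p\|^2-\|w-p\|^2-\|u-w\|^2&=2\langle u-w,w-p\rangle\\&\ge2t\langle Av-q,Aw-Ap\rangle+2t\alpha\langle v,w-p\rangle\\&\ge2t\langle Av-q,Aw-q\rangle+2t\alpha\langle v,w-p\rangle.\end{aligned}\tag{3.1}$$
As $q\in Q$, we have
$$2\langle Av-q,Aw-q\rangle=\|Av-q\|^2+\|Aw-q\|^2-\|Av-Aw\|^2\ge d(w)^2-L\|v-w\|^2.$$
Moreover,
$$2\langle v,w-p\rangle=\|w\|^2-\|p\|^2+\|v-p\|^2-\|v-w\|^2.\tag{3.2}$$
Substituting these two relations into (3.1) proves the lemma. □

For $p=x_{\min}$, the last bracket in Lemma 3.1 is at most $o(\alpha)$, uniformly on $C$.

**Lemma 3.2.** *Let $\eta>0$. For all sufficiently small $\alpha\ge0$,*
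$$\alpha\|x_{\min}\|^2-\alpha\|w\|^2-d(w)^2\le\alpha\eta,\quad\forall w\in C.\tag{3.3}$$

*Proof.* The sets
$$D_m=\{w\in C:\|w\|^2+m\,d(w)^2\le\|x_{\min}\|^2-\eta\},\quad m=1,2,\dots,$$
are bounded, closed, convex and decreasing. A common point would lie in $\Gamma$ and have smaller norm than $x_{\min}$. Hence some $D_m$ is empty, by Proposition 2.1(ii). This gives (3.3) whenever $0\le\alpha\le1/m$. □

**Theorem 3.3.** *Let $K\subset\mathcal H_1$ be closed and convex, and let $S_1,\dots,S_N:K\to K$ be nonexpansive, with $C=\bigcap_{i=1}^N\operatorname{Fix}(S_i)$ and $\Gamma\ne\emptyset$. Let $\alpha_n,t_n,\beta_n,\gamma_n,\delta_n\ge0$ satisfy $\beta_n+\gamma_n+\delta_n=1$ and the following conditions.*

(a) *$\alpha_n\to0$.*

(b) *$t_n(L+\alpha_n)\le\frac12$ for all large $n$.*

(c) *$\sum_n(1-\beta_n)t_n\alpha_n=+\infty$.*

*Starting from any $x_1\in K$, define*
$$\begin{cases}y_n=P_C\big(S_{[n]}x_n-t_n\nabla f_{\alpha_n}(S_{[n]}x_n)\big),\\ x_{n+1}=\beta_nx_n+\gamma_ny_n+\delta_nP_C\big(S_{[n]}x_n-t_n\nabla f_{\alpha_n}(S_{[n]}y_n)\big),\end{cases}\tag{3.4}$$
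*where $[n]\in\{1,\dots,N\}$ is congruent to $n$ modulo $N$. Then $x_n\to x_{\min}$ and $y_n\to x_{\min}$.*

*Proof.* Put $p=x_{\min}$, $u_n=S_{[n]}x_n$ and $z_n=P_C(u_n-t_n\nabla f_{\alpha_n}(y_n))$. Since $S_{[n]}$ fixes the points $p$ and $y_n$ of $C$,
$$\|u_n-p\|\le\|x_n-p\|\quad\text{and}\quad x_{n+1}=\beta_nx_n+\gamma_ny_n+\delta_nz_n\in K.$$
Fix $\eta>0$. Choose $n_0$ so that (b), and (3.3) with $\alpha=\alpha_n$, hold for all $n\ge n_0$. For such $n$, put $s_n=t_n\alpha_n/2\le1/4$.

By (b) and the nonexpansiveness of $P_C$,
$$2\|y_n-z_n\|\le\|u_n-y_n\|\le\|u_n-z_n\|+\|y_n-z_n\|.$$
Thus both pairs $(v,w)=(u_n,y_n)$ and $(v,w)=(y_n,z_n)$ satisfy
$$w=P_C(u_n-t_n\nabla f_{\alpha_n}(v))\quad\text{and}\quad\|v-w\|\le\|u_n-w\|.\tag{3.5}$$
For either pair, Lemma 3.1 together with (b) and (3.3) gives
$$\|w-p\|^2+2s_n\|v-p\|^2+\tfrac12\|v-w\|^2\le\|x_n-p\|^2+2s_n\eta.$$
The left side is at least $(1+s_n)\|w-p\|^2$, because $\frac12\ge2s_n$ and $2\|v-p\|^2+2\|v-w\|^2\ge\|w-p\|^2$. In terms of the convex function $\Phi(x)=\|x-p\|^2-2\eta$, we have shown that
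$$\max\{\Phi(y_n),\Phi(z_n)\}\le\frac{\Phi(x_n)}{1+s_n}.\tag{3.6}$$
By convexity,
$$\Phi(x_{n+1})\le(1-r_n)\Phi(x_n),\qquad r_n=\frac{(1-\beta_n)s_n}{1+s_n}\in[0,1).$$
Condition (c) gives $\sum r_n=+\infty$. Hence, whatever the sign of $\Phi(x_{n_0})$,
$$\Phi(x_{n+1})\le\Phi(x_{n_0})\prod_{j=n_0}^n(1-r_j)\longrightarrow0.$$
Therefore $\limsup\|x_n-p\|^2\le2\eta$, and by (3.6) also $\limsup\|y_n-p\|^2\le2\eta$. Since $\eta>0$ was arbitrary, the proof is complete. □

**Corollary 3.4** ([7, Theorem 3.3]). *Let $K$, $S_1,\dots,S_N$ and $C$ be as in Theorem 3.3, with $\Gamma\neq\emptyset$. Let $\epsilon\in(0,1]$ and $\alpha_n,\beta_n,\gamma_n,\delta_n,\sigma_n,\lambda_n\ge0$ satisfy the following conditions.*

(i) *$0<\sigma_n\le1$ and $0<\lambda_n\le(2-\epsilon)\alpha_n/(L+\alpha_n)^2$ for all large $n$.*

(ii) *$\alpha_n\to0$ and $\lambda_n\to0$.*

(iii) *$\sum_n\alpha_n^2\sigma_n\lambda_n\delta_n=+\infty$.*

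(iv) *$\big(|\sigma_n\lambda_n-\sigma_{n-1}\lambda_{n-1}|+\sigma_{n-1}\lambda_{n-1}|\alpha_n-\alpha_{n-1}|\big)/(\alpha_n^3\sigma_n^2\lambda_n^2\delta_n)\to0$.*

(v) *$\beta_n+\gamma_n+\delta_n=1$ for all $n$.*

(vi) *$2(2-\epsilon)\delta_n/(L+\alpha_n)\le\epsilon\gamma_n\sigma_n\lambda_n$ for all large $n$.*

*Then both sequences defined by (3.4) with $t_n=\sigma_n\lambda_n$ converge in norm to $x_{\min}$.*

*Proof.* Eventually $t_n\le\lambda_n$, so (ii) gives (a) and (b). Once $\alpha_n\le1$, we have $\alpha_n^2t_n\delta_n\le(1-\beta_n)t_n\alpha_n$, so (iii) gives (c). □

**Remark 3.5.** (1) Conditions (iv) and (vi), and the upper bound on $\lambda_n$ in (i), were not used. For example, Theorem 3.3 covers the pure extragradient case $\delta_n=1$, with $\alpha_n=1/n$ and a constant step $t>0$ such that $tL<1/2$. Corollary 3.4 excludes this case.

(2) Condition (c) cannot be omitted. Take $\mathcal H_1=\mathcal H_2=K=Q=\mathbb R$, $A=0$, $S_i=I$ and $x_1=1$, with $t_n\alpha_n\le1/2$ for all $n$. Then $x_{\min}=0$, while (3.4) gives $x_{n+1}\ge\prod_{j=1}^n\big(1-(1-\beta_j)t_j\alpha_j\big)$. This product has a positive limit whenever (c) fails.

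We turn to the second algorithm of [7]. The next statement is [7, Theorem 3.6] without the requirement that $\beta_n$ stay away from $0$ and $1$. Here $C$ is again any nonempty closed convex set.

**Theorem 3.6.** *Let $S:C\to C$ be $k$-strictly pseudocontractive with $\operatorname{Fix}(S)\cap\Gamma\ne\emptyset$, and let $\lambda>0$ satisfy $\lambda L<2$. Let $\alpha_n\ge0$ and $\beta_n,\sigma_n,\gamma_n,\delta_n\in[0,1]$ satisfy the following conditions.*

(a) *$\sum_n\alpha_n<+\infty$.*

(b) *$\sigma_n+\gamma_n+\delta_n=1$ and $(\gamma_n+\delta_n)k\le\gamma_n$ for all $n$.*

(c) *$\liminf\sigma_n>0$ and $\liminf\delta_n>0$.*

*Put $T_n=P_C(I-\lambda\nabla f_{\alpha_n})$. Starting from any $x_0\in C$, define*
$$\begin{cases}y_n=(1-\beta_n)x_n+\beta_nT_nx_n,\\x_{n+1}=\sigma_nx_n+\gamma_nT_ny_n+\delta_nST_ny_n.\end{cases}$$
*Then $\{x_n\}$ and $\{y_n\}$ converge weakly to the same point of $\operatorname{Fix}(S)\cap\Gamma$.*

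*Proof.* Let $p\in\operatorname{Fix}(S)\cap\Gamma$ be arbitrary. Put $v_n=T_ny_n$, $B=I-S$ and $e_n=\lambda\alpha_n\|p\|^2$. All estimates below are for large $n$.

**Step 1.** There is a constant $c>0$ such that
$$\|T_nu-p\|^2\le\|u-p\|^2-c\big(\|u-T_nu\|^2+d(u)^2\big)+e_n,\quad\forall u\in C.\tag{3.7}$$

Choose $\theta\in(\lambda L,2)$, and let $w=T_nu$ and $q=P_QAu$. Young's inequality gives
$$2\langle Au-q,Aw-q\rangle=2d(u)^2+2\langle Au-q,A(w-u)\rangle\ge(2-\theta)d(u)^2-\frac L\theta\|u-w\|^2.$$
By (3.2), $2\langle u,w-p\rangle\ge-\|p\|^2-\|u-w\|^2$. Insert both bounds into (3.1), with $v=u$, $t=\lambda$ and $\alpha=\alpha_n$. Since $\alpha_n\to0$, we get (3.7) for any fixed positive $c<\min\{1-\lambda L/\theta,\ \lambda(2-\theta)\}$.

**Step 2.** The limit of $\|x_n-p\|$ exists, and $x_n-y_n$, $y_n-v_n$, $d(y_n)$ and $Bv_n$ tend to zero.

Apply (3.7) at $x_n$ and at $y_n$. Using the convexity of $\|\cdot\|^2$ and the inequality $\|x_n-y_n\|^2\le\beta_n\|x_n-T_nx_n\|^2$, we obtain
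$$\|v_n-p\|^2\le\|x_n-p\|^2-cR_n+2e_n,\qquad R_n=\|x_n-y_n\|^2+\|y_n-v_n\|^2+d(y_n)^2.$$
Let $\rho_n=\delta_n/(\gamma_n+\delta_n)$ and $m_n=v_n-\rho_nBv_n$. By (b), $\delta_n\le\rho_n\le1-k$, so (2.1) yields
$$\|m_n-p\|^2\le\|v_n-p\|^2-\rho_n(1-k-\rho_n)\|Bv_n\|^2\le\|v_n-p\|^2.$$
As $x_{n+1}=\sigma_nx_n+(1-\sigma_n)m_n$ and $1-\sigma_n\ge\delta_n$,
$$\begin{aligned}\|x_{n+1}-p\|^2&=\sigma_n\|x_n-p\|^2+(1-\sigma_n)\|m_n-p\|^2-\sigma_n(1-\sigma_n)\|x_n-m_n\|^2\\&\le\|x_n-p\|^2+2e_n-\delta_n\big(cR_n+\sigma_n\|x_n-m_n\|^2\big).\end{aligned}$$
Hence $\|x_n-p\|^2+2\sum_{j\ge n}e_j$ is eventually nonincreasing, and $\|x_n-p\|$ converges. By (c), the same inequality forces $R_n\to0$ and $x_n-m_n\to0$. Consequently, $\|Bv_n\|\le\|v_n-m_n\|/\delta_n\to0$.

**Step 3.** The bounded sequence $\{x_n\}$ has exactly one weak cluster point, which lies in $\operatorname{Fix}(S)\cap\Gamma$.

Let $x_{n_j}\rightharpoonup z$. Then $z\in C$, $y_{n_j}\rightharpoonup z$ and $v_{n_j}\rightharpoonup z$. Weak lower semicontinuity gives $d(z)=0$. By (2.1),
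$$(1-k)\|Bv_{n_j}-Bz\|^2\le2\langle Bv_{n_j}-Bz,v_{n_j}-z\rangle\to0,$$
so $Bz=0$. Thus $z\in\operatorname{Fix}(S)\cap\Gamma$.

If $z'$ is another weak cluster point, Step 2 shows that $\|x_n-z\|^2-\|x_n-z'\|^2$ converges, and hence so does $\langle x_n,z-z'\rangle$. Its limit equals both $\langle z,z-z'\rangle$ and $\langle z',z-z'\rangle$, so $z=z'$. Therefore $x_n\rightharpoonup z$, and then $y_n\rightharpoonup z$. □

**Remarks 3.7.** We close by placing the proofs among earlier work.

(1) The original proof of Corollary 3.4 imports a contraction lemma, the norm convergence of the Tikhonov path, and a recursion lemma [7, Lemma 3.1, Proposition 3.2 and Lemma 2.11]. It then needs the drift and tracking estimates [7, (3.5)–(3.7)]. None of these occurs above. Nor does Theorem 3.3 require a preliminary bound on the iterates or a study of their weak cluster points. Weak compactness enters its proof once, in Lemma 3.2.

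(2) The strategy of Theorem 3.3 is a discrete counterpart of that of [10], and the two lemmas are versions of familiar facts. Lemma 3.1 is the three-point inequality for a projected gradient step; compare [2, Lemma 2.3] for $v=u$. Lemma 3.2 expresses the convergence of optimal values in the penalty method. What we add is their combination through (3.5), which gives the common estimate (3.6) for predictor and corrector.

(3) Anchored and Tikhonov-regularized extragradient methods for unconstrained monotone Lipschitz equations are analyzed in [3, 9], with residual rates for suitable parameter schedules. Those operators need not be gradients. Our argument uses the special form of $\nabla f_\alpha$, and we claim no rate.

(4) Theorem 3.6 follows the usual quasi-Fejér scheme, as does its proof in [7], and its last paragraph is Opial's argument [13]. The saving there is that (3.7) replaces the calculus of averaged mappings.
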